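# Structured Bandits When the Structure May Be Wrong: Exact Regret and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured bandit algorithm saves exploration by trusting known relations between the arms. We ask how much of this saving survives when the relations may be wrong, so that regret must also stay small on average over a smooth population of unstructured instances. For a finite structure and rewards from a $p$-parameter exponential family, we find the optimal regret exactly. It is given by the Graves–Lai program with a floor: each sub-optimal arm must receive a fraction $(1-p/2)_+$ of its Lai–Robbins pulls. A black-box translation attains this bound while adding at most $\varepsilon$ to the average regret of any classical algorithm, at all horizons at once. We also determine the frequentist regret of the Bayes-optimal policy for a prior that mixes the structure with a density. When all sub-optimal arms are non-competitive, the $\log T$ of the Lai–Robbins bound becomes $\frac12\log T$ for $p=1$, $\log\log T$ for $p=2$, and $O(1)$ for $p\ge3$. For an arbitrary structure the optimal floor is $(1-\kappa/2)_+$, where $\kappa$ is the codimension of the set of laws that an optimal arm can have.

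## 1 Introduction

### 1.1 Overview

In the classical multi-armed bandit problem, a good algorithm pulls every sub-optimal arm on the order of $\log T$ times in $T$ rounds (Lai and Robbins, 1985). In a *structured* bandit, the arms depend in a known way on a hidden parameter $\theta^*$, and much of this exploration is unnecessary. Gupta et al. (2020) proposed ALGORITHM-C, which translates a classical algorithm to this setting. They proved that its UCB version pulls the *non-competitive* arms, those that samples of the optimal arm can rule out, only $O(1)$ times.

Guarantees of this kind assume that the structure is correct. In the recommendation application of Gupta et al., the structure is a table of user types learned from a survey, and an anonymous user need not belong to any surveyed type. We would like to gain from the table when it is right without losing much when it is wrong.

In the worst case this is impossible. An algorithm with sub-polynomial regret on *every* unstructured instance obeys the Lai–Robbins bound on the table too. We instead require small regret *on average* over a population of instances that has a density. Under this requirement an untrusted structure has a definite value, and we compute it.

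The value comes from the optimal arm. It is pulled about $T$ times at no cost, so each of the $p$ parameters of its reward law is measured to accuracy $T^{-1/2}$. Only a fraction of order $T^{-p/2}$ of the population imitates a table entry this closely. The remaining arms need only enough pulls to insure against that fraction.

### 1.2 An Illustrative Example

Suppose a survey predicts that a user clicks on two genres with probabilities $0.6$ and $0.4$. A player who is certain of this has no regret when the prediction holds. A player who ignores it pays the Lai–Robbins regret, about $2.47\log T$.

Now take a Bayesian player who gives the prediction probability $w$ and spreads the rest smoothly. For every $w\in(0,1)$, we show that this player's optimal policy pays about $1.23\log T$ when the prediction holds, which is half the classical rate.

Richer feedback changes the order of growth. If the survey predicts the distribution of a three-level rating, the regret is of order $\log\log T$. With five-star ratings it is bounded.

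### 1.3 Main Contributions and Organization

**1. Exact regret for finite structures.** Section 2 defines a constant $L_\gamma(m)$ for each instance $m$ of a structure. It equals the Graves–Lai constant at $\gamma=0$ and the Lai–Robbins constant at $\gamma=1$. An instance is *unconfused* if all its sub-optimal arms are non-competitive. We write $R_T$ for regret and $\bar R_T$ for its average over the population $\nu$.

**Theorem 1 (Regret under an untrusted structure).** *Let $M$ be a finite structure and let $\gamma=(1-p/2)_+$.*

*(a) For every $\varepsilon>0$, every algorithm $A$ has a translation $A^\dagger$ with*
$$\int\sup_T\big[R_T(A^\dagger,m)-R_T(A,m)\big]_+\,d\nu(m)\le\varepsilon \tag{1}$$
*and $R_T(A^\dagger,m)\le L_\gamma(m)\log T+o(\log T)$ for all $m\in M$. If $m$ is unconfused, then $R_T(A^\dagger,m)$ is at most*
$$\begin{cases}(1+o(1))\,\tfrac12L_1(m)\log T, & p=1,\\ (1+o(1))\,L_1(m)\log\log T, & p=2,\\ O(1), & p\ge3.\end{cases}\tag{2}$$
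*The error terms do not depend on $A$.*

*(b) Suppose policies $\pi_T$ have regret at most $T^{o(1)}$ both on $M$ and on average over $\nu$. Then $\liminf_T R_T(\pi_T,m)/\log T\ge L_\gamma(m)$ for all $m\in M$.*

*(c) Let $\pi_T$ be Bayes-optimal at horizon $T$ for a prior $w_0\nu+\sum_{m\in M}w_m\delta_m$ with positive weights. Then $R_T(\pi_T,m)/\log T\to L_\gamma(m)$ for all $m\in M$. If every instance of $M$ is unconfused, then $R_T(\pi_T,m)$ equals (2).*

Part (a) loses only $\varepsilon$ on average, while part (b) allows a loss of $T^{o(1)}$. The constant is therefore the same for every tolerance between the two.

**2. A translation for any classical algorithm.** The algorithm $A^\dagger$ (Section 4) uses $A$ as a black box and does not need the horizon. Its finite-time guarantees are in Section 5.

**3. Arbitrary structures.** Theorem 4 in Section 6 identifies the optimal floor without any finiteness or continuity assumption on the structure.

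**4. Approximate tables.** If the entries are accurate only to $T^{-a}$, with $0<a\le1/2$, the factor $(1-p/2)_+$ becomes $(1-pa)_+$ (Appendix F).

## 2 Problem Formulation

There are $K\ge2$ arms. Observations come from a minimal $p$-parameter exponential family with open natural parameter space. We index the family by the mean $x\in\mathbb R^p$ of its sufficient statistic $Y$. We restrict $x$ to a compact convex set $\mathcal X$ of attainable means with non-empty interior. The reward is the first coordinate $Y^{(1)}$.

Bernoulli rewards and Gaussian rewards of known variance have $p=1$. Gaussian rewards of unknown variance have $p=2$. Ratings with $p+1$ levels have $p$ parameters. We write $d(x,y)$ for the Kullback–Leibler divergence and $\|\cdot\|$ for the sup norm.

An *instance* is a point $m=(m_1,\dots,m_K)\in\mathcal X^K$. Its mean rewards are $\mu_k=m_k^{(1)}$, its best mean is $\mu^*$, and its gaps are $\Delta_k=\mu^*-\mu_k$. If policy $\pi$ pulls arm $k$ a total of $n_k(T)$ times in $T$ rounds, its regret is
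$$R_T(\pi,m)=\sum_k\Delta_k\,\mathbb E_m n_k(T).$$
Policies may be randomized and may depend on $T$.

An instance is *regular* if it lies in the interior of $\mathcal X^K$ and has a unique optimal arm $k^*$. For a regular instance let $N(T)=\sum_{k\ne k^*}n_k(T)$ and
$$d_k=d_{\inf}(m_k,\mu^*),\qquad d_{\inf}(x,a)=\min\{d(x,y):y\in\mathcal X,\ y^{(1)}\ge a\}.$$
A *structure* is a known set $M=\{m(\theta):\theta\in\Theta\}$ of regular instances. The true instance need not belong to $M$.

**Definition 1 (Signature and confusion).** The *signature* of a regular instance $m$ is $m_{k^*}$. An instance $\lambda\in M$ *confuses* $m$ if $\lambda_{k^*}=m_{k^*}$ and $k^*$ is sub-optimal in $\lambda$. We call $m$ *unconfused* if there is no such $\lambda$.

For finite $M$ and $p=1$, being unconfused is the condition $C(\theta^*)=1$ of Gupta et al. (2020).

**Definition 2 (Graves–Lai program with a floor).** For $\gamma\in[0,1]$, let $L_\gamma(m)$ be the minimum of $\sum_{k\ne k^*}\eta_k\Delta_k$ subject to
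$$\sum_{k\ne k^*}\eta_k\,d(m_k,\lambda_k)\ge1\quad\text{for every }\lambda\in M\text{ that confuses }m,\tag{3}$$
$$\eta_k\ge\gamma/d_k\quad\text{for every }k\ne k^*.\tag{4}$$

A confusing instance has an arm with mean above $\mu^*$, so (4) with $\gamma=1$ implies (3). Hence $L_1(m)=\sum_{k\ne k^*}\Delta_k/d_k$. This is the Lai–Robbins constant, in the form of Burnetas and Katehakis (1996). If $m$ is unconfused, then $L_\gamma(m)=\gamma L_1(m)$.

The *population* $\nu$ is a probability measure on $\mathcal X^K$ whose density is bounded above and away from zero. We put
$$\bar R_T(\pi)=\int R_T(\pi,m)\,d\nu(m),\qquad B_T=\inf_\pi\bar R_T(\pi).$$
We call the left side of (1) the *overhead* of $A^\dagger$.

## 3 Related Work

**Structured bandits with a trusted model.** The constant $L_0$ is due to Agrawal et al. (1989) and Graves and Lai (1997). Combes et al. (2017) and Dong and Ma (2023) attain it in general settings. Bounded regret is studied by Lattimore and Munos (2014), Gupta et al. (2020), and Jun and Zhang (2020). All these guarantees assume that the true instance lies in the structure.

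**Misspecified structure.** The closest algorithmic idea is that of Ghosh et al. (2017), who test a linear model and then run either a linear bandit algorithm or UCB. They prove $\sqrt T$-type bounds when the deviation from linearity is either small, or large and non-sparse. We assume no separation from the structure. The instances that nearly match it are the ones that determine our constants.

**Untrusted side information.** Cheung and Lyu (2024) show that offline data of unknown bias cannot improve on UCB if UCB's guarantee is to be kept on every instance. This was recently extended to linear bandits (arXiv:2612.40103). A worst-case frontier for best-arm identification with advice appears in arXiv:2612.46213. To our knowledge, the optimal regret of a structured bandit under an average-case robustness requirement has not been determined before.

**Bayes regret and weaker consistency.** Lai (1987) found the $\log^2T$ asymptotics of Bayes regret under smooth priors. Theorem 1(c) concerns a lower-order part of the Bayes regret, which is why we need the additive guarantee (1). Salomon et al. (2011) show that allowing regret $T^\alpha$ on every instance multiplies the classical lower bound by $1-\alpha$. The idea of averaging over perturbations of the optimal arm, at a price of $\frac12\log T$ in divergence, appears in Bubeck et al. (2013).

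**Superefficiency.** Beating a classical bound on a null set goes back to Hodges's estimator and Le Cam (1953). Our threshold at dimension three resembles Stein's phenomenon and its link with recurrence (Brown, 1971). We use these results only as analogies.

## 4 Proposed Algorithm: ALGORITHM-Audit

The translation $A^\dagger$ has the following inputs:

- a classical algorithm $A$;
- a horizon-free algorithm $S$ that trusts the structure, such as UCB-C;
- sets $W_j\subseteq\mathcal X$ of arm parameters that agree with the structure;
- non-decreasing *audit levels* $1\le H_j\le4^j$, and a first epoch $j_0\ge4$.

Both $A$ and $S$ are paused when not in use, and each sees only the answers to its own requests. For each arm we also keep a *list* of observations, shared by $S$ and the audit. Reading an existing entry takes no time. Reading just past the end of a list pulls the arm and appends the result.

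Epoch $j$ consists of rounds $2^j,\dots,2^{j+1}-1$. It ends when these rounds are used up, whichever step is in progress. All rounds before epoch $j_0$ go to $A$. Put
$$q_j=\lceil2^{j-1}/K\rceil,\qquad r_j=2^{-j/2}\log j,\qquad\rho_j=2^{-j/2}j .$$
Let $\hat m_{k,j}$ be the mean of the first $q_j$ observations of arm $k$, counting pulls made for any purpose. Each epoch $j\ge j_0$ proceeds as follows.

**Step 1: Checking the signature.** The *leader* $\ell_j$ is the arm pulled most often so far. It has at least $q_j$ observations. Let $D_j=\operatorname{dist}(\hat m_{\ell_j,j},W_j)$.

- If $D_j>\rho_j$, give the epoch to $A$.
- If $r_j<D_j\le\rho_j$, go to the recheck below.
- If $D_j\le r_j$, go to Step 2.

**Step 2: Auditing the other arms.** Let $\mathcal L_{k,n}(y)$ be the likelihood of the first $n$ entries of list $k$ under parameter $y$. Let $\bar{\mathcal L}_{k,n}$ be its uniform average over $\mathcal X$. Put $x_j=\hat m^{(1)}_{\ell_j,j}-\rho_j$. For each $k\ne\ell_j$, read list $k$ from its start, up to entry $j^2$. Stop and *clear* arm $k$ at the first $n$ with
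$$\bar{\mathcal L}_{k,n}\ge H_j\,\mathcal L_{k,n}(y)\quad\text{for all }y\in\mathcal X\text{ with }y^{(1)}\ge x_j.\tag{5}$$
If all these arms are cleared, go to Step 3. Otherwise go to the recheck.

**Step 3: Following the structure.** Resume $S$, answering its $n$-th request for arm $k$ with entry $n$ of list $k$. Once it has made $j^5$ requests for arms other than $\ell_j$ in this epoch, go to the recheck.

**Recheck.** Pull each arm $j^2$ times afresh. If one arm's average reward exceeds all the others by more than $2j^{-1/4}$, commit to that arm for the rest of the epoch. Otherwise give the rest of the epoch to $A$.

**Remark 1 (Comparison with ALGORITHM-C).** ALGORITHM-C returns to the full set of arms when its confidence set is empty. Step 1 adapts that rule, using only the leader's samples. The rule alone is too slow when a bad arm happens to resemble a table entry. Step 2 insures against this event, using the mixture test of Robbins (1970).

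## 5 Regret Analysis and Insights

### 5.1 Upper Bounds on Regret

Let $\operatorname{cov}(W,r)$ be the least number of closed balls of radius $r$ that cover $W$. Define
$$v_j=2^{-pj/2}\operatorname{cov}(W_j,2^{-j/2}),\qquad J=\lfloor\log_2T\rfloor .$$
Up to constants, $v_j$ is the volume of parameters that $2^j$ samples cannot tell apart from $W_j$.

**Theorem 2 (Cost on arbitrary instances).** *There are functions $e_j\ge0$ such that, for all $A$, $S$, $T$ and $m\in\mathcal X^K$,*
$$R_T(A^\dagger,m)\le R_T(A,m)+\sum_{j=j_0}^Je_j(m).$$
*They satisfy*
$$e_j(m)\le C\Big(j^5+\frac{2^j}{H_j}\Big),\qquad\int e_j\,d\nu\le C\Big(j^{5+p}v_j+\frac{(\log j)^p\,2^jv_j}{H_j}+2^{-j}\Big),$$
*where $C$ depends only on the family, $\mathcal X$, $K$ and $\nu$.*

Call $A$ *stable* at $m$ if, run on its own, it has $\mathbb E_m[N(T)^2]\le T^{o(1)}$. UCB is stable at every regular instance (Lemma 2). Let $n_k^S(T)$ denote the pull counts of $S$ run on its own.

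**Theorem 3 (Pulls when the structure is right).** *Let $m$ be regular, with $R_T(S,m)\le c_S\log(2T)$ for all $T$. Suppose that for some $j_1$ one of the following holds:*

*(i) $m_k\in W_j$ for all arms $k$ and all $j\ge j_1$;*

*(ii) $m_{k^*}\in W_j$ for all $j\ge j_1$, and $A$ is stable at $m$.*

*Then for every $\zeta>0$ there is a constant $C$ such that, for all $k\ne k^*$ and $T\ge2^{j_0}$,*
$$\mathbb E_m n_k(T)\le\mathbb E_m\max\Big\{n^S_k(T),\ (1+\zeta)\frac{\log H_J}{d_k}\Big\}+C .$$
*In case (i), $C$ does not depend on $A$, $(W_j)$ or $(H_j)$, and for fixed $c_S,j_0,j_1$ it is locally uniform in $m$.*

The audit therefore costs what a classical algorithm would pay at horizon $H_J$.

### 5.2 Lower Bounds on Regret

Theorem 1(b) settles the coefficient of $\log T$. The critical dimension needs a finer bound.

**Proposition 1 (Lower bound for $p=2$).** *Let $p=2$ and suppose $\bar R_T(\pi_T)\le B_T+(\log T)^{o(1)}$. Then every regular $m$ satisfies*
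$$\liminf_T\frac{R_T(\pi_T,m)}{\log\log T}\ge L_1(m).$$

### 5.3 Proof Sketch

**i) A wrong leader is rarely trusted.** It must pass Step 1, which has population probability about $v_j$. The optimal arm must also be cleared, which has probability at most $1/H_j$. These events involve different arms, so the probabilities multiply. The average loss in epoch $j$ is about $2^jv_j/H_j$, and we choose $H_j$ just large enough to make it summable.

**ii) A smaller audit is too expensive.** Suppose arm $k$ is pulled $n$ times at $m$. Raise its mean above $\mu^*$ and move the signature by at most $T^{-1/2}$. These instances have mass of order $T^{-p/2}$. On each, the policy has linear regret with probability at least about $e^{-nd_k}$. Hence $nd_k$ must be at least about $(1-p/2)\log T$.

**iii) For $p=2$, every time scale matters.** Each of the roughly $\log_2T$ epochs contributes about $e^{-nd_k}$ to the average regret. We show that this loss is avoidable, so it counts towards $\bar R_T-B_T$. This forces $nd_k$ to be at least about $\log\log T$.

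### 5.4 Discussion on Regret Bounds

**Classical guarantees are preserved.** By (1), $R_T(A^\dagger,m)\le R_T(A,m)+O(1)$ at almost every instance. For $p=1$ and the parameters of Appendix D, Theorem 2 also gives $R_T(A^\dagger,m)\le R_T(A,m)+o(\sqrt T)$ uniformly in $m$. So the translation keeps the minimax rate of $A$, its Bayes regret, and its asymptotic constant almost everywhere.

This does not contradict Lai and Robbins. The algorithm $A^\dagger$ may have polynomial regret on a null set of instances.

**An effective horizon.** The three cases of (2) can be written together as
$$(1+o(1))\,L_1(m)\log\Big(\sum_{t\le T}t^{-p/2}\Big)+O(1).$$
The sum has the order of the expected number of returns to the origin of a random walk in $\mathbb Z^p$.

### 5.5 When does bounded regret survive?

At an unconfused instance of a finite structure, bounded regret is compatible with $\bar R_T\le B_T+O(1)$ if and only if $p\ge3$. For $p=1$ the conflict is severe. By inequality (9) below, bounded regret at even one regular instance forces $\bar R_T=\Omega(\sqrt T)$. This applies to UCB-C whenever it has bounded regret at such an instance. Plain UCB has $\bar R_T=O(\log^2T)$.

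## 6 Arbitrary Structures

The upper box dimension of a bounded set $W$ is $\limsup_{r\to0}\log\operatorname{cov}(W,r)/\log(1/r)$. Its *packing dimension* $\dim_PW$ is the infimum of those $s$ for which $W$ is a countable union of sets of upper box dimension at most $s$ (Falconer, 2003, Chapter 3). For a smooth manifold it is the usual dimension.

Let $M$ be any structure and let $V$ be the set of its signatures. Put
$$\kappa=p-\dim_PV,\qquad\gamma=(1-\kappa/2)_+ .$$

**Theorem 4 (Optimal floor for any structure).**

*(a) Let $S$ have regret $O(\log T)$ at each $m\in M$, and let $A$ be stable at each $m\in M$. For any $\gamma'>\gamma$ and $\varepsilon>0$, the inputs of $A^\dagger$ can be chosen so that*
$$\mathbb E_m n_k(T)\le\mathbb E_m\max\Big\{n_k^S(T),\ \frac{\gamma'\log T}{d_k}\Big\}+O(1)\qquad(m\in M,\ k\ne k^*).$$
*If $\kappa>0$, the overhead is at most $\varepsilon$. If $\kappa=0$, the added regret is $O(\log^6T)$ on every instance. If $\kappa>2$, one may take $\gamma'=0$.*

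*(b) Suppose $\bar R_T(\pi_T)\le T^{o(1)}$, and let $\gamma'\ge0$. Consider the regular instances at which $R_T(\pi_T,m)=O(\log T)$ and*
$$\limsup_T\ \min_{k\ne k^*}\frac{d_k\,\mathbb E_m n_k(T)}{\log T}\le\gamma'.$$
*Their signatures form a set of packing dimension at most $p-2+2\gamma'$, and the set is empty if this number is negative. In particular, if $\gamma'<\gamma$, these instances cannot include all of $M$.*

Suppose some trusting algorithm has regret $o(\log T)$ throughout $M$. Then, among policies with sub-polynomial average regret, $\gamma$ is the infimum of the fractions of the Lai–Robbins regret attainable on all of $M$. Some examples follow.

| What the structure predicts | $\kappa$ | Floor $\gamma$ |
|---|---|---|
| Finitely many types, with full reward laws | $p$ | $(1-p/2)_+$ |
| Finitely many types, with mean rewards only | $1$ | $1/2$ |
| Signatures filling a manifold of dimension $p'$ | $p-p'$ | $(1-(p-p')/2)_+$ |
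| An interval of optimal means, with $p=1$ | $0$ | $1$ |

Gupta et al. (2020) assume known mean rewards, while Combes et al. (2017) assume known reward laws. The first two rows show that, once the model is in doubt, this difference can separate logarithmic from bounded regret.

## 7 Concluding Remarks

The value of an untrusted structure is governed by the number of restrictions it places on the optimal arm, since exploitation tests these for free. One restriction halves the exploration needed as insurance. Two make it sub-logarithmic for a finite structure, and three make it bounded.

The protection is average-case. For $p\ge2$, an adversarially chosen instance can still cause nearly linear regret. The additive constants have not been tuned for practical horizons. For infinite structures we determine the floor, but the joint optimum with the constraints (3) is proved only for finite ones.

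## Appendix A. Standard facts

The positive constants $c,C$ may change from line to line. They never depend on the horizon or on an epoch or phase index.

**Fact 1 (Exponential families).** The divergence $d$ is continuous, is positive off the diagonal, and satisfies $d(x,y)\le C\|x-y\|^2$. Let $\bar Y_n$ be the mean of $n$ observations. There is $c_0>0$ such that, for all $x\in\mathcal X$ and $0<u\le1$,
$$\mathbb P_x(\|\bar Y_n-x\|>u)\le2p\,e^{-c_0nu^2},\qquad\mathbb E_x\|\bar Y_n-x\|^{p+1}\le Cn^{-(p+1)/2}.\tag{6}$$
The natural parameter $\phi(x)$ is bounded on $\mathcal X$, and the likelihood satisfies
$$\log\frac{\mathcal L_n(x)}{\mathcal L_n(y)}=n\big[d(x,y)+\langle\phi(x)-\phi(y),\bar Y_n-x\rangle\big].\tag{7}$$
The bounds follow from smoothness of the log-partition function near the compact set $\phi(\mathcal X)$, together with the Chernoff and Marcinkiewicz–Zygmund inequalities.

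The function $d_{\inf}(x,a)$ is continuous for $a<\max_{y\in\mathcal X}y^{(1)}$. Lower semicontinuity follows from compactness. For upper semicontinuity, move a minimizer slightly towards an interior point whose first coordinate exceeds $a$. The same move shows that $d_{\inf}(x,a)$ is approached by interior points $y$ with $y^{(1)}>a$.

**Fact 2 (Change of measure; see Garivier et al., 2019).** For any policy and any event $F$ determined by the first $t$ rounds,
$$\sum_k\mathbb E_m n_k(t)\,d(m_k,\lambda_k)\ge\mathbb P_m(F)\log\frac1{\mathbb P_\lambda(F)}-\log2 .$$

**Fact 3 (Ville's inequality).** A non-negative martingale of mean one ever reaches $H$ with probability at most $1/H$.

**Lemma 1.** *For all $z\in\mathbb R^p$, $r>0$ and $n\ge1$,*
$$\int_{\mathcal X}\mathbb P_x(\|\bar Y_n-z\|\le r)\,dx\le C(r+n^{-1/2})^p.$$

*Proof.* Let $a=r+n^{-1/2}$. The points with $\|x-z\|\le2a$ contribute at most $(4a)^p$. For other $x$, the event forces $\|\bar Y_n-x\|\ge\|x-z\|/2$. By the moment bound in (6), its probability is at most $C(a/\|x-z\|)^{p+1}$. This integrates to at most $Ca^p$ over $\|x-z\|>2a$. ∎

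By UCB we mean the following policy. In round $t$, an arm with $n$ samples has width $w=\sqrt{5\log t/(c_0n)}$. Its index is its average reward plus $w$, or $+\infty$ if $n=0$ or $w>1$. An arm of largest index is pulled.

**Lemma 2.** *UCB is stable at every regular instance. Its regret, integrated over the parameters of all arms but one, is $O(\log^2T)$ uniformly in the remaining parameter. In particular, $B_T=O(\log^2T)$.*

*Proof.* Let $\tau$ be the last round $t$ for which some arm and some $n\le t$ have $w\le1$ and an estimation error above $w$. Set $\tau=0$ if there is no such round. By (6), $\mathbb P(\tau=t)\le2pKt^{-4}$, so $\mathbb E\tau^2\le C$.

After round $\tau$, a sampled sub-optimal arm $k$ is pulled only if $w\ge\min\{1,\Delta_k/2\}$. Thus $n_k(T)\le\tau+1+C\log T/\Delta_k^2$. This gives stability and
$$R_T\le C+C\sum_{k\ne l}\min\Big\{T|\mu_k-\mu_l|,\ \frac{\log T}{|\mu_k-\mu_l|}\Big\}.$$
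In each pair, at least one mean is integrated against a bounded density. Finally, $\int_0^C\min\{Tu,\log T/u\}\,du=O(\log^2T)$. ∎

## Appendix B. Lower bounds

**Lemma 3.** *Let $m^0$ be regular, let $k\ne k^*$, and let $\xi\in(0,1)$. There is $h>0$ with the following property. For every $m$ with $\|m-m^0\|\le h$ and every $t\ge h^{-2}$, there is a set $Q_k(m,t)\subseteq\mathcal X^K$ of $\nu$-measure at least $ht^{-p/2}$ such that each $\lambda\in Q_k(m,t)$ satisfies:*

*(i) $\|\lambda_{k^*}-m_{k^*}\|<t^{-1/2}$, and arm $k^*$ has gap at least $h$ in $\lambda$;*

*(ii) for every policy and every event $F$ determined by the first $t$ rounds with $\mathbb P_m(F)\ge1-\xi$,*
$$\mathbb P_\lambda(F)\ge h\,e^{-I_k(t)},\qquad I_k(t)=\frac{d_k(m^0)\,\mathbb E_m n_k(t)+\xi\,\mathbb E_m N(t)}{1-\xi}.\tag{8}$$

*Proof.* Choose an interior point $y$ with $y^{(1)}>\mu^*(m^0)$ and $d(m^0_k,y)<d_k(m^0)+\xi/2$. Let $\lambda^0$ be $m^0$ with its $k$-th entry replaced by $y$. By continuity there is $b>0$ such that, whenever $\|m-m^0\|\le b$ and $\|\lambda-\lambda^0\|\le2b$:

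- $m$ is regular with optimal arm $k^*$;
- $\lambda\in\mathcal X^K$, and $k^*$ has gap at least $b$ in $\lambda$;
- $d(m_k,\lambda_k)\le d_k(m^0)+\xi$, and $d(m_i,\lambda_i)\le\xi$ for $i\ne k$.

For $t\ge b^{-2}$ put
$$Q_k(m,t)=\{\lambda:\ \|\lambda_{k^*}-m_{k^*}\|<t^{-1/2},\ \ \|\lambda_i-\lambda^0_i\|\le b\text{ for }i\ne k^*\}.$$
Its volume is $(2b)^{p(K-1)}2^pt^{-p/2}$. On this set, arm $k^*$ contributes at most $t\cdot Ct^{-1}=C$ to the left side of Fact 2. Hence
$$\log\frac1{\mathbb P_\lambda(F)}\le I_k(t)+\frac{C+\log2}{1-\xi}.$$
Any sufficiently small $h\le b$ now works. ∎

Suppose $T\ge h^{-2}$ and $\mathbb E_m N(T)\le\xi T/2$. By Markov's inequality, the event $F=\{n_{k^*}(T)\ge T/2\}$ has $\mathbb P_m(F)\ge1-\xi$. On $F$, the regret under any $\lambda\in Q_k(m,T)$ is at least $hT/2$. Therefore
$$\int_{Q_k(m,T)}R_T(\pi,\lambda)\,d\nu(\lambda)\ge\frac{h^3}2\,T^{1-p/2}\,e^{-I_k(T)}.\tag{9}$$

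**Proof of Theorem 1(b).** We may assume that the liminf is finite. Pass to a subsequence that attains it and along which $\mathbb E_m n_k(T)/\log T\to\eta_k$ for all $k\ne k^*$. Inequality (9) with $m^0=m$ gives
$$\frac{d_k\eta_k+\xi\sum_i\eta_i}{1-\xi}\ge1-\frac p2.$$
Letting $\xi\to0$ and using $\eta_k\ge0$ proves (4).

If $\lambda$ confuses $m$, the same event $F$ has $\mathbb P_m(F)\to1$ and $\mathbb P_\lambda(F)\le T^{-1+o(1)}$. Fact 2 then gives (3). So $\eta$ is feasible, and $\sum_k\eta_k\Delta_k\ge L_\gamma(m)$. ∎

**Proof of Proposition 1.** As before, we may pass to a subsequence that attains the liminf and along which $\mathbb E_m n_k(T)/\log\log T\to\eta_k<\infty$ for $k\ne k^*$. Throughout, $k^*$ is the optimal arm of $m$.

Let $s=2\lceil\log^3T\rceil$. Let $E$ be the event that arm $k^*$ is pulled at least $s/2$ times in the first $s$ rounds, and that the mean of its first $s/2$ observations is within $s^{-1/3}$ of $m_{k^*}$. Markov's inequality and (6) give $\mathbb P_m(E)\to1$. With $k_t$ denoting the arm that $\pi_T$ pulls in round $t$, define
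$$g(\lambda)=\mathbb E_\lambda\Big[\mathbf 1_E\sum_{s<t\le T}\Delta_{k_t}(\lambda)\Big].$$

*Upper bound on $\int g\,d\nu$.* Let $\pi'$ follow $\pi_T$, except that on $E$ it switches to a fresh copy of UCB after round $s$. Then
$$B_T\le\bar R_T(\pi')\le\bar R_T(\pi_T)-\int g\,d\nu+\int\mathbb P_\lambda(E)\,R_T(\mathrm{UCB},\lambda)\,d\nu .$$
By Lemma 1, $\mathbb P_\lambda(E)$ is at most a function of $\lambda_{k^*}$ alone whose integral is $O(s^{-2/3})$. Integrating first over the other arms and using Lemma 2, the last term is $O(s^{-2/3}\log^2T)=O(1)$. Hence $\int g\,d\nu\le(\log T)^{o(1)}$.

*Lower bound on $\int g\,d\nu$.* Take any $j$ with $s\le2^j\le T/2$. Let $F_j$ be the event that $E$ holds and that $k^*$ is pulled at least $2^{j-1}$ times in rounds $2^j+1,\dots,2^{j+1}$. Then
$$\mathbb P_m(F_j)\ge\mathbb P_m(E)-2\,\mathbb E_m N(T)/s\to1$$
uniformly in $j$. Apply Lemma 3 with $m^0=m$ and $t=2^{j+1}$. These rounds contribute to $\int g\,d\nu$ at least
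$$h2^{-(j+1)}\cdot h2^{j-1}\cdot he^{-I_k(T)}=\tfrac14h^3e^{-I_k(T)}.$$
The blocks of rounds are disjoint, and there are $(1-o(1))\log_2T$ of them.

Comparing the two bounds gives $I_k(T)\ge(1-o(1))\log\log T$. Letting $\xi\to0$ yields $\eta_k\ge1/d_k$ for every $k\ne k^*$. ∎

## Appendix C. Results valid for any base algorithm

**Coupling.** Represent the successive observations of the arms as independent i.i.d. sequences. Each observation is assigned to $A$, to a list, or to a recheck before it is seen. Extend any list that stays finite by independent draws. By optional skipping, the lists are independent i.i.d. sequences, and the same holds for the observations given to $A$. Applying optional skipping conditionally on the sequences of all other arms shows that list $k$ is independent of those sequences.

Thus $A$ and $S$ each follow a stand-alone run on their own clocks. Each has received at most $T$ answers by round $T$, since its distinct requests use distinct observations. In particular, the rounds given to $A$ have expected regret at most $R_T(A,m)$.

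Call an event in epoch $j$ *negligible* if its probability is at most $Ce^{-cj^{3/2}}$. By (6), the following events are negligible:

- $\mathcal E_j$: some arm has $\|\hat m_{k,j}-m_k\|>\rho_j$;
- $\mathcal E_j'$: a recheck completes its sampling, and one of its average rewards is wrong by more than $j^{-1/4}$.

Outside $\mathcal E_j'$, a recheck never commits to a sub-optimal arm. If $m$ is regular and $j$ is large, then outside $\mathcal E'_j$ it also never calls $A$.

**Proof of Theorem 2.** Put $f_j(x,r)=\mathbb P_x(\operatorname{dist}(\bar Y_{q_j},W_j)\le r)$. Cover $W_j$ by balls of radius $2^{-j/2}$. For $r\ge2^{-j/2}$, the event defining $f_j$ puts $\bar Y_{q_j}$ within $2r$ of a centre. Lemma 1 gives
$$\int_{\mathcal X}f_j(x,\rho_j)\,dx\le Cj^pv_j,\qquad\int_{\mathcal X}f_j(x,r_j)\,dx\le C(\log j)^pv_j.\tag{10}$$

Fix an optimal arm $k^*$ of $m$. The sub-optimal pulls in epoch $j$ that are not made by $A$ are of three kinds.

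1. *Audit pulls, sampling pulls of the recheck, and Step 3 pulls of arms other than the leader.* There are at most $2Kj^2+j^5$ of these. They require $D_j\le\rho_j$, which has probability at most $\sum_kf_j(m_k,\rho_j)$.

2. *Pulls after a wrong commitment.* These require $\mathcal E_j'$.

3. *Step 3 pulls of a sub-optimal leader.* These require that $D_j\le r_j$ and that $k^*$ was cleared. Outside $\mathcal E_j$ we have $x_j\le\mu_{\ell_j}<\mu^*$, so (5) applies to $y=m_{k^*}$. The mean-one martingale $\bar{\mathcal L}_{k^*,n}/\mathcal L_{k^*,n}(m_{k^*})$ has then reached $H_j$. That event has probability at most $1/H_j$ by Fact 3, and it is independent of $\hat m_{k,j}$ for $k\ne k^*$. So such pulls occur with probability at most $\mathbb P(\mathcal E_j)+H_j^{-1}\sum_kf_j(m_k,r_j)$.

Gaps are bounded, the epoch has $2^j$ rounds, and $2^je^{-cj^{3/2}}\le C2^{-j}$. We may therefore take
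$$e_j(m)=C\Big(j^5\sum_kf_j(m_k,\rho_j)+\frac{2^j}{H_j}\sum_kf_j(m_k,r_j)+2^{-j}\Big).$$
The two claims follow from $f_j\le1$ and from (10). ∎

**Proof of Theorem 3.** Finitely many epochs contribute only a constant, so we may assume that $j$ is large. Call epoch $j$ *good* if $\ell_j=k^*$ and $\|\hat m_{k^*,j}-m_{k^*}\|\le r_j$. In a good epoch, $D_j\le r_j$ and $x_j\ge\mu^*-2\rho_j$.

*(a) Audits in good epochs are short.* Fix a small $\xi>0$ and an arm $k\ne k^*$. Let $Z_k$ be the least index from which all running means of list $k$ stay within $\xi$ of $m_k$. By (6), $\mathbb P(Z_k>n)\le Ce^{-cn}$.

For $n\ge Z_k$ and $y^{(1)}\ge\mu^*-\xi$, identity (7) gives
$$\log\frac{\mathcal L_{k,n}(m_k)}{\mathcal L_{k,n}(y)}\ge n\big[d_{\inf}(m_k,\mu^*-\xi)-C_0\xi\big],\qquad\log\frac{\bar{\mathcal L}_{k,n}}{\mathcal L_{k,n}(m_k)}\ge-C_0n\xi-C_\xi,$$
where $C_0$ does not depend on $\xi$. The second bound comes from restricting the average to the $\xi$-ball around $m_k$.

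By continuity of $d_{\inf}$, we can fix $\xi$ so that the two right sides add up to at least $nd_k/(1+\zeta)-C_\xi$. Once $2\rho_j\le\xi$, the audit of a good epoch therefore meets (5) by index
$$Z_k+(1+\zeta)\frac{\log H_j}{d_k}+C.\tag{11}$$
Since $H_j\le4^j$, this exceeds $j^2$ only with negligible probability.

*(b) The leader is usually right.* We first show that the expected number of sub-optimal pulls before epoch $j$ is at most $2^{o(j)}$. The algorithm $S$ contributes $O(j)$. Audits and recheck sampling contribute $O(j^3)$. Wrong commitments contribute $O(1)$.

In case (i), $A$ is called in epoch $j$ only on $\mathcal E_j\cup\mathcal E_j'$. It therefore receives $O(1)$ rounds in expectation over all time, whatever it does with them. In case (ii), stability bounds its contribution by $2^{o(j)}$.

If $\ell_j\ne k^*$, at least half of the first $2^j-1$ pulls were sub-optimal. Markov's inequality gives $\mathbb P(\ell_j\ne k^*)=O(2^{-j/2})$. By (6),
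$$\mathbb P(\text{epoch }j\text{ is not good})\le O(2^{-j/2})+2p\,e^{-c\log^2j}=O(j^{-4}).$$

*(c) Rechecks and the remaining audits cost $O(1)$.* A recheck in a good epoch requires either a failed audit or $j^5$ sub-optimal requests among the first $2^{j+1}$ requests of $S$. The first event is negligible by (a). The second has probability $O(j^{-4})$ by Markov's inequality. With (b), a recheck has probability $O(j^{-4})$. So recheck sampling, and audits in epochs that are not good, use $\sum_jO(j^2\cdot j^{-4})=O(1)$ pulls in expectation.

*(d) The algorithm $A$ makes $O(1)$ sub-optimal pulls in expectation.* Case (i) was covered in (b). In case (ii), $A$ is called in epoch $j$ only if $\ell_j\ne k^*$ or $\mathcal E_j\cup\mathcal E_j'$ holds. This has probability $O(2^{-j/2})$. By Cauchy–Schwarz and stability, its expected number of sub-optimal pulls in that epoch is at most $2^{o(j)}2^{-j/4}$, which is summable.

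Every remaining pull of arm $k$ creates a list entry for $S$ or for the audit of a good epoch. The index of that entry is at most the larger of $n_k^S(T)$ and (11) with $j=J$. Since $\mathbb EZ_k<\infty$, the stated bound follows.

In case (i), the argument used no property of $A$, and it used only the stated hypotheses on $W_j$ and $H_j$. It depends on $m$ only through the gaps, the distance to the boundary, and the continuity of $d_{\inf}$ near $(m_k,\mu^*)$. This gives the claimed uniformity. ∎

## Appendix D. Proof of Theorem 1(a) and (c)

We need a trusting algorithm that follows a prescribed allocation. The construction uses the standard test-then-commit approach (Agrawal et al., 1989; Dong and Ma, 2023).

**Lemma 4.** *Let $M$ be finite, and for each $m\in M$ let $\eta(m)\ge0$ satisfy (3). There is a horizon-free algorithm $S$ such that, for all $m\in M$ and $k\ne k^*$,*
$$\mathbb E_m\big(n_k^S(T)-\eta_k(m)\log T\big)_+=o(\log T).$$
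*If $m$ is unconfused, then $\mathbb E_m n_k^S(T)=O(1)$.*

*Proof.* Phase $i=1,2,\dots$ selects an arm $a_i$ and ends with a *run* of $2^i$ pulls of that arm. To *top up* an arm to $n$ means to pull it until it has at least $n$ observations, and then to use its first $n$. The selection rule is as follows.

0. If $i\ge2$, write $a=a_{i-1}$. Let $z$ be the point of $\{\lambda_a:\lambda\in M\}$ nearest to the mean observation of the previous run. If $a$ is optimal in every $\lambda\in M$ with $\lambda_a=z$, select $a$.
1. Otherwise top up every arm to $\lceil\sqrt i\,\rceil$. Let $\hat m$ be the element of $M$ nearest to the resulting means.
2. Top up the optimal arm $\hat k$ of $\hat m$ to $u_{\hat k}=i^2$. Top up every other arm to $u_k=\lceil(1+i^{-1/10})\,\eta_k(\hat m)\,i\log2+\sqrt i\,\rceil$. Select $\hat k$ if, on these samples, the likelihood ratio of $\hat m$ to every $\lambda\in M$ with a different optimal arm is at least $i^22^i$.
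3. Otherwise top up every arm to $i^2$ and select the best average reward.

Let $m\in M$ be the true instance. Rule 0 selects a sub-optimal arm only if $z\ne m_a$, which has probability at most $Ce^{-c2^i}$. For each possible value of $\hat m$, the samples in rule 2 form a fixed design, on which the likelihood ratio against $m$ has mean one. So rule 2 selects a sub-optimal arm with probability at most $|M|i^{-2}2^{-i}$. Rule 3 does so with probability at most $Ce^{-ci^2}$. Hence $\mathbb P(a_i\ne k^*)=O(i^{-2}2^{-i})$, and all runs together contain $O(1)$ sub-optimal pulls in expectation.

Call phase $i$ *typical* if rule 1 would give $\hat m=m$ and all the means in rule 2 would then be within $i^{-1/8}$ of the truth. By (6), this fails with probability at most $Ce^{-ci^{1/4}}$. In a typical phase, (7) and finiteness of $M$ show that the log-likelihood ratio against $\lambda$ is at least
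$$(1-Ci^{-1/8})\sum_ku_k\,d(m_k,\lambda_k).$$
If $\lambda$ confuses $m$, the sum is at least $(1+i^{-1/10})\,i\log2$ by (3). Any other $\lambda$ with a different optimal arm has $\lambda_{k^*}\ne m_{k^*}$, so the sum is at least $ci^2$. Thus rule 3 is not reached in typical phases with large $i$.

A phase uses $O(i^2)$ top-up pulls, so the atypical phases cost $O(1)$ in expectation. In typical phases with large $i$, arm $k$ is topped up only to $u_k$. Every phase begun by round $T$ has $i\le\log_2(T+1)$. This proves the first claim.

If $m$ is unconfused, phase $i\ge2$ goes beyond rule 0 only when $a_{i-1}\ne k^*$ or $z$ is wrong. This has probability $O(2^{-i})$, which proves the second claim. ∎

**Proof of Theorem 1(a).** Let $\eta(m)$ attain $L_\gamma(m)$, and take $S$ from Lemma 4. Let $W_j=\{m_k:m\in M,\ k\le K\}$, so that $v_j\le K|M|\,2^{-pj/2}$. Set
$$H_j=\begin{cases}j(\log j)^{p+2}\,2^{(1-p/2)j},&p\le2,\\1,&p\ge3.\end{cases}$$
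For large $j_0$ these levels are admissible, and Theorem 2 gives $\int e_j\,d\nu\le C/(j\log^2j)$. So (1) holds when $j_0$ is large enough, and this choice does not depend on $A$.

Now apply Theorem 3(i). We have $\log H_J=\gamma\log T+O(\log\log T)$ and $\eta_k\ge\gamma/d_k$. Hence
$$\mathbb E_m n_k(T)\le(1+\zeta)\,\eta_k\log T+o(\log T).$$
If $m$ is unconfused, then $\mathbb E_m n_k(T)\le(1+\zeta)\log H_J/d_k+O(1)$. Here $\log H_J$ is asymptotic to $\frac12\log T$ for $p=1$, is asymptotic to $\log\log T$ for $p=2$, and is zero for $p\ge3$. The algorithm does not depend on $\zeta$, so we may let $\zeta\to0$. ∎

**Proof of Theorem 1(c).** Choose $A_T$ with $\bar R_T(A_T)\le B_T+1$, extended arbitrarily beyond round $T$. Translate it with $\varepsilon=1$. Let $U_T(m)$ be the regret bound from part (a), which does not depend on $A_T$. Comparing $\pi_T$ with $A_T^\dagger$ under the prior gives
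$$w_0\big(\bar R_T(\pi_T)-B_T\big)+\sum_{m\in M}w_mR_T(\pi_T,m)\le2+\sum_{m\in M}w_mU_T(m).\tag{12}$$
Every term on the left is non-negative. By Lemma 2, $\pi_T$ therefore satisfies the hypotheses of part (b). That part bounds each $R_T(\pi_T,m)$ below by $(L_\gamma(m)-o(1))\log T$. Inequality (12) gives the matching upper bound on their weighted sum. So each ratio $R_T(\pi_T,m)/\log T$ converges to $L_\gamma(m)$.

Now suppose every instance is unconfused. For $p=1$ we are done, since $L_{1/2}=L_1/2$. For $p\ge3$, the right side of (12) is bounded. For $p=2$, (12) gives $\bar R_T(\pi_T)\le B_T+O(\log\log T)$. Proposition 1 then applies to each $m$, and the same weighted-sum argument gives $R_T(\pi_T,m)/\log\log T\to L_1(m)$. ∎

## Appendix E. Proof of Theorem 4

**(a)** If $\kappa=0$, take $W_j=\mathcal X$ and $H_j=2^j$. The claims follow from Theorems 2 and 3.

Let $\kappa>0$. Choose $\kappa'\in(0,\kappa)$ and $\gamma_1\in[0,1)$ with $1-\kappa'/2<\gamma_1<\gamma'$. If $\kappa>2$, choose instead $\kappa'\in(2,\kappa)$ and $\gamma_1=0$.

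The upper box dimension of a finite union is the largest dimension of its parts. So $V$ is an increasing union of sets $V^i$, each of upper box dimension less than $p-\kappa'$. Pick integers $b_1<b_2<\cdots$ such that
$$\operatorname{cov}(V^i,2^{-j/2})\le2^{(p-\kappa')j/2}\qquad\text{for all }j\ge b_i.$$
Put $W_j=V^i$ for $b_i\le j<b_{i+1}$, and put $H_j=2^{\gamma_1j}$.

Then $v_j\le2^{-\kappa'j/2}$, so the integral bounds of Theorem 2 are summable. A large $j_0\ge b_1$ makes the overhead at most $\varepsilon$. Every signature lies in $W_j$ for all large $j$. Theorem 3(ii), with $(1+\zeta)\gamma_1\le\gamma'$, gives the bound on pulls.

**(b)** Fix $\gamma''>\gamma'$, and let $m$ be one of the instances described. Since $\mathbb E_m N(T)=O(\log T)$, we can choose $\xi$ so that, for all large $T$, some arm $k=k(m,T)$ has $I_k(T)\le\gamma''\log T$. By (9) with $m^0=m$, there is an integer $i=i(m)$ such that
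$$\int_{Q_{k(m,T)}(m,T)}R_T(\pi_T,\lambda)\,d\nu\ge i^{-1}\,T^{1-p/2-\gamma''}\qquad\text{for all }T\ge i.$$

Group the instances by the pair $(k^*,i)$. There are countably many groups. Within a group, instances whose signatures are at least $2T^{-1/2}$ apart have disjoint sets $Q$, by Lemma 3(i). A family of signatures with this separation therefore has at most
$$i\,\bar R_T(\pi_T)\,T^{p/2-1+\gamma''}\le T^{(p-2+2\gamma'')/2+o(1)}$$
members. A maximal separated family gives a cover at the same radius. So the signatures of each group have upper box dimension at most $p-2+2\gamma''$, and the group is empty if this number is negative.

Letting $\gamma''\downarrow\gamma'$ proves the dimension bound. If $\gamma'<\gamma$, then $p-2+2\gamma'<p-\kappa=\dim_PV$, which gives the last claim. ∎

## Appendix F. Noisy tables

A table learned from a survey is only approximately right. Appendix A of Gupta et al. (2020) allows for this through known error bounds. We show that the saving persists in that setting.

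**Proposition 2.** *Let $M$ be finite, with every instance unconfused, and let $0<a\le1/2$. For $m\in M$ put*
$$R_T^{(a)}(\pi,m)=\sup_{\|m'-m\|\le T^{-a}}R_T(\pi,m').$$
*If $\bar R_T(\pi_T)\le T^{o(1)}$, then*
$$\liminf_T\frac{R_T^{(a)}(\pi_T,m)}{\log T}\ge(1-pa)_+\,L_1(m).$$
*For every $A$, there are horizon-dependent translations that attain this bound for all $m\in M$ and have $\bar R_T\le\bar R_T(A)+O(1)$.*

*Proof. Lower bound.* Suppose $R_T^{(a)}(\pi_T,m)\le\gamma'L_1(m)\log T$ for infinitely many $T$. For such $T$, each $m'$ in the ball has a sub-optimal arm with $d_k(m)\,\mathbb E_{m'}n_k(T)\le(\gamma'+o(1))\log T$, uniformly in $m'$.

The ball contains at least $cT^{p(1/2-a)}$ instances whose signatures are $2T^{-1/2}$-separated. Apply (9) to each of them with $m^0=m$, and sum over the disjoint sets $Q$. This gives
$$\bar R_T(\pi_T)\ge T^{1-pa-\gamma'-O(\xi)-o(1)}.$$
Letting $\xi\to0$ yields $\gamma'\ge1-pa$.

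*Upper bound.* Let $S$ use only rules 0 and 3 of Lemma 4. Suppose the true instance lies in a small fixed neighbourhood of $m\in M$. Rule 0 then recovers the entry of $m$ for the previous arm except with probability $Ce^{-c2^i}$. Rule 3 errs with probability at most $Ce^{-ci^2}$. As in Lemma 4, $S$ has uniformly bounded regret on that neighbourhood.

Let $W_j$ be the $T^{-a}$-neighbourhood in $\mathcal X$ of all table entries. Then $v_j\le C(2^{-pj/2}+T^{-pa})$. For a large fixed $j_0$, put
$$H_j=\max\Big\{1,\ \max_{j_0\le i\le j}i^2(\log i)^p\,2^iv_i\Big\}.$$
Theorem 2 gives $\sum_{j\le J}\int e_j\,d\nu=O(1)$. Since $a\le1/2$, we also have $\log H_J\le((1-pa)_++o(1))\log T$. The locally uniform form of Theorem 3(i), together with continuity of $L_1$, completes the proof. ∎
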